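# A RANDOMIZED HYBRID DIRECT SEARCH AND PROJECTED SIMPLEX GRADIENT METHOD: OPTIMAL SUPERLINEAR RATE FOR ALMOST EVERY LINEAR PERTURBATION OF A $C^{1,1}$ OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a function $f$ over an arbitrary closed convex set $\Omega\subset\mathbb R^n$, using exact function values, also at infeasible points, and exact projections. We add a randomized search step to a combination of polling and spectral projected simplex gradient steps. If $f$ is continuously differentiable and the initial level set is compact, every limit point of the iterates is stationary. If $\nabla f$ is also locally Lipschitz, then for almost every $a\in\mathbb R^n$ the following holds for the objective $f(x)+a^\top x$, provided that its initial level set is compact. With probability one, the whole sequence converges to a strict local minimizer, and the error after $N$ evaluations is at most
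$$\exp\Big(-(1-o(1))\,\frac{N\log N}{2(n+1)}\Big).$$
No second derivatives, Łojasiewicz inequality, or regularity of the boundary of $\Omega$ are assumed. When $\Omega$ has nonempty interior, the constant $2(n+1)$ is optimal among all methods, deterministic or randomized, whose iterates are points where the function was evaluated. The rate is asymptotic, and the $o(1)$ term depends on the problem and on the random draws.

**Key words.** Derivative-free Optimization, Convex Constraints, Simplex Gradient, Spectral Projected Gradient, Superlinear Convergence, Generic Properties, Lower Bounds

## 1. Introduction.

This paper concerns the problem

$$\begin{array}{rl}\text{minimize}& f(x)\\ \text{subject to}& x\in\Omega,\end{array}\tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is nonempty, closed, and convex, and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is continuously differentiable on an open set $U\supset\Omega$. Only values of $f$ are available, and cost is the number of values requested. Infeasible points may be evaluated. Projections onto $\Omega$ are exact and are not charged.

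Custódio, Krulikovski, and Raydan [7] combined directional direct search with the Spectral Projected Gradient (SPG) method [4], reusing the poll points to form simplex gradients. Their main theorem states that every limit point is stationary if, from some iteration on, all iterates come from successful SPG steps [7, Theorem 4.29]. In the remaining cases they obtain one stationary limit point, assuming dense refining directions and a nonempty hypertangent cone. Convergence of the sequence, local minimality, and rates are not addressed.

Other derivative-free methods have stronger guarantees. Trust-region methods for (1.1) are globally convergent [6] and reach $\epsilon$-stationarity in $O(\epsilon^{-2})$ iterations [13]. Davar and Grapiglia [8] need $O(n\epsilon^{-2})$ evaluations, and $O(n\log(1/\epsilon))$ for unconstrained problems satisfying a Polyak–Łojasiewicz inequality. A covering step makes the refined points of direct search local minimizers, without a rate [2].

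Finer conclusions usually rest on more structure. Convergence of the iterates is obtained from Łojasiewicz inequalities [1], and linear rates from error bounds [15]. Superlinear rates are obtained from second derivatives [16] or semismoothness [18], but the projection onto a convex set need not even be directionally differentiable [20]. Nondegeneracy is known to hold for almost every linear perturbation of smooth nonlinear programs [21], of convex and lower-$C^2$ functions [11], and of semialgebraic problems [10]. We follow this last viewpoint and write
$$f_a(x)=f(x)+a^\top x .$$

We modify the method of [7] and prove the following.

1. If the initial level set is compact, every limit point is stationary, whichever steps succeed (Theorem 4.3).
2. If $\nabla f$ is locally Lipschitz, then for almost every $a$ for which the initial level set of $f_a$ is compact, the iterates converge almost surely to a local minimizer of $f_a$ with quadratic growth. They remain within distance $\epsilon$ of it after
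$$\big(2(n+1)+o(1)\big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$$
evaluations (Theorem 4.8).
3. If $\Omega$ has nonempty interior, no method whose iterates are evaluated points has this guarantee with a smaller constant, even for strongly convex objectives (Theorem 5.4).

The first statement removes the case distinction of [7], but it is proved by a standard argument and has counterparts for other methods. The contribution lies in the other two. Combining genericity arguments with error bounds would give a linear rate, whose constant depends on the conditioning of the solution. The rate above is superlinear, and its constant depends only on $n$. We know of no earlier superlinear rate under these assumptions, nor of the matching lower bound. The nearest result in spirit is the average-case analysis of univariate zero finding in [17], where the entire function is random.

The proof applies a difference Newton method to Robinson's normal map [19], reusing each Jacobian for several steps as in Shamanskii's method (see [5]). The normal map is merely Lipschitz. However, at almost every point, its deviations from linearity at the dyadic scales are square summable, a classical fact in harmonic analysis [9]. A typical deviation at the $k$th scale is therefore at most about $k^{-1/2}$. Randomizing the Newton iterates turns this into a contraction factor, paid for with $n+1$ evaluations.

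Section 2 collects the tools and Section 3 describes the algorithm. Section 4 contains the convergence analysis, Section 5 the lower bound, and Section 6 some final comments.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(x;r)$ for a closed ball, $e_i$ for the coordinate vectors, and $P$ for the projection onto $\Omega$. Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line. Stationarity is measured by $\pi(x)=\|P(x-\nabla f(x))-x\|$.

## 2. Preliminaries.

### 2.1. Projected directions and simplex gradients.

Let $x\in\Omega$, $g\in\mathbb R^n$, $\lambda>0$, and $d=P(x-\lambda g)-x$. The vector $-g-d/\lambda$ is normal to $\Omega$ at $x+d$. Hence

$$g^\top d\le-\|d\|^2/\lambda\qquad\text{and}\qquad P\big(x-g+(1-1/\lambda)d\big)=x+d.\tag{2.1}$$

As functions of $\lambda$, $\|d\|$ is nondecreasing and $\|d\|/\lambda$ is nonincreasing [3, Theorem 10.9], so

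$$\min\{1,\lambda\}\,\|P(x-g)-x\|\le\|d\|\le\max\{1,\lambda\}\,\|P(x-g)-x\|.\tag{2.2}$$

For $h>0$, let $\nabla_hf(x)$ be the simplex gradient with components
$$\frac{f(x+he_i/\sqrt n)-f(x)}{h/\sqrt n},\qquad i=1,\dots,n.$$
It costs $n+1$ evaluations, and it is set to zero if one of the values is infinite. If $\nabla f$ is $L$-Lipschitz on $B(x;h)$, then

$$\|\nabla_hf(x)-\nabla f(x)\|\le Lh/2.\tag{2.3}$$

### 2.2. The normal map.

The normal map of (1.1) is
$$F(z)=\nabla f(Pz)+z-Pz,\qquad z\in\mathbb R^n.$$
The zeros of $F$ are exactly the points $z=x-\nabla f(x)$ with $x\in\Omega$ stationary, and then $x=Pz$. The normal map of $f_a$ is $F+a$. If $\nabla f$ is locally Lipschitz, so is $F$.

LEMMA 2.1. *Let $z\in\mathbb R^n$ and $x'\in\Omega$, and let $\nabla f$ be $L$-Lipschitz on the segment joining $Pz$ and $x'$. Then*
$$f(Pz)-f(x')\le\|F(z)\|\,\|Pz-x'\|+\tfrac L2\|Pz-x'\|^2.$$

*Proof.* With $x=Pz$, we have $f(x)-f(x')\le\nabla f(x)^\top(x-x')+\frac L2\|x-x'\|^2$. Substitute $\nabla f(x)=F(z)-(z-x)$ and use $(z-x)^\top(x-x')\ge0$. ∎

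### 2.3. Regular points of Lipschitz maps.

DEFINITION 2.2. *A point $z$ is regular for a locally Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ if $F'(z)$ exists and is nonsingular, and there are matrices $A_j\to F'(z)$ such that $\sum_{j\ge0}b_j^2<\infty$. Here*
$$b_j=\|A_{j+1}-A_j\|+2^j\Big(\mathbb E\,\|F(z+u)-F(z)-A_ju\|^2\Big)^{1/2},$$
*with $u$ uniformly distributed in $B(0;2^{-j})$.*

The next lemma combines an $L^2$ case of the estimates in [9] with the Lipschitz form of Sard's theorem.

LEMMA 2.3. *If $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz, then for almost every $a\in\mathbb R^n$ all zeros of $F+a$ are regular.*

*Proof.* Fix $R>0$, and let $G$ be Lipschitz, compactly supported, and equal to $F$ on $B(0;R+1)$. For $s=2^{-j}$, let $A_j(\cdot)$ be the convolution of $G'$ with the centered Gaussian density of covariance $s^2I$. For almost every $z$, the derivative $G'(z)$ exists [12] and $A_j(z)\to G'(z)$ [22, Chapter III].

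Let $\omega$ be the Fourier variable, $t_j=2^{-j}\|\omega\|$, and $\|u\|\le1$. The Fourier transform in $z$ of $s^{-1}[G(z+su)-G(z)]-A_j(z)u$ is
$$s^{-1}\big(e^{is\omega^\top u}-1-is\,\omega^\top u\,e^{-t_j^2/2}\big)\widehat G(\omega).$$
The transform of $A_{j+1}-A_j$ has norm $\|\omega\|\,|e^{-t_j^2/8}-e^{-t_j^2/2}|\,\|\widehat G(\omega)\|$. Both are bounded by $C\min\{t_j,1/t_j\}\|\omega\|\|\widehat G(\omega)\|$. Since $\sum_j\min\{t_j,1/t_j\}^2\le C$, Plancherel's theorem gives
$$\int_{B(0;R)}\sum_jb_j(z)^2\,dz\le C\int\|\omega\|^2\|\widehat G(\omega)\|^2\,d\omega<\infty .$$

As $R$ is arbitrary, a point that is not regular lies either in a null set or in the set where $F'$ exists and is singular. The first set has a null image because $F$ is locally Lipschitz. The second has a null image by the area formula [12]. It suffices to take $-a$ outside these two images. ∎

## 3. The hybrid approach.

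Each iteration polls around the current iterate and uses the resulting simplex gradient in an SPG step. When the residual is small, it also carries out a search step, governed by
$$m_k=\lceil\log(k+3)\rceil,\qquad q_k=\min\Big\{\frac12,\ \frac{\log^3(k+3)}{\sqrt{k+3}}\Big\}.$$

---

**Algorithm 1.** Hybrid method.

**Initialization.** Choose $x_0\in\Omega$, $\delta_0>0$, $0<\gamma<1$, and $0<\lambda_{\min}\le\lambda_{\max}$.

**For** $k=0,1,2,\dots$

1. **Poll step:** Evaluate $f$ at $x_k\pm\delta_ke_i/\sqrt n$, $i=1,\dots,n$. Set
$$g_k=\nabla_{\delta_k}f(x_k),\qquad z_k=x_k-g_k,\qquad r_k=\|Pz_k-x_k\|+\delta_k.$$
2. **SPG step:** Choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$, for instance the safeguarded spectral step length, and set $d_k=P(x_k-\lambda_kg_k)-x_k$. Let $\alpha_k$ be the first $\alpha$ in $1,\frac12,\frac14,\dots$ such that
$$f(x_k+\alpha d_k)\le f(x_k)+\gamma\alpha g_k^\top d_k+\delta_k^2.\tag{3.1}$$
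3. **Search step:** If $n\le k\le1/r_k$, call Algorithm 2 with $(z_k,r_k,q_k,m_k)$. If it returns a point $y$ with $\|Py-x_k\|\le\sqrt{r_k}$, evaluate $f$ at the *search point* $Py$.
4. **Update:** Let $x_{k+1}$ have the least value of $f$ among $x_k$, the feasible poll points, the trial points of Step 2, and the search point, if there is one. Set $\delta_{k+1}=\min\{\delta_k/2,\ r_kq_k^{m_k}\}$.

**EndFor**

---

The term $\delta_k^2$ in (3.1) makes the backtracking finite, as do the tolerances used in [14, 7]. The choice of $\lambda_k$ and the breaking of ties are assumed to be measurable functions of the information already gathered.

---

**Algorithm 2.** Search step with input $(z,r,q,m)$.

Set $s_i=rq^i$, $h=s_{m+1}$, and $\widetilde F(w)=\nabla_hf(Pw)+w-Pw$. Draw $u_0,\dots,u_m$ independently and uniformly from $B(0;1)$.

Set $y_0=z+ru_0$. Form the matrix $J$ with columns $[\widetilde F(y_0+re_i)-\widetilde F(y_0)]/r$. If $J$ is singular, stop without output.

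**For** $i=1,\dots,m$, set
$$\hat y_i=y_{i-1}-J^{-1}\widetilde F(y_{i-1}),\qquad y_i=\hat y_i+s_iu_i.$$

**Return** $y_m$.

---

Step 3 costs at most $(n+1)(n+m_k)+1$ evaluations. The columns of $J$ are differences over the length $r$, which will be comparable to the distance to the solution. They describe $F$ at the scale where it is used, which its derivative at a nearby point may fail to do.

## 4. Convergence analysis.

We will use the following two hypotheses.

*Hypothesis* 4.1. The set $\{x\in\Omega:f(x)\le f(x_0)\}$ is compact.

*Hypothesis* 4.2. The gradient of $f$ is locally Lipschitz on $U$.

By construction, the iterates are feasible, $\{f(x_k)\}$ is nonincreasing, and $0<\delta_{k+1}\le\delta_k/2$.

### 4.1. Stationarity of all limit points.

The results of this subsection hold for every outcome of the random draws.

THEOREM 4.3. *Under Hypothesis 4.1, the sequences $r_k$, $\|x_{k+1}-x_k\|$, and $\pi(x_k)$ tend to zero. In particular, every limit point of $\{x_k\}$ is stationary.*

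*Proof.* The gradient is uniformly continuous on a compact neighborhood of the level set. Hence $g_k-\nabla f(x_k)\to0$, and $\{d_k\}$ is bounded. By (2.1) and (3.1),

$$f(x_{k+1})\le f(x_k)-\gamma\alpha_k\|d_k\|^2/\lambda_{\max}+\delta_k^2.\tag{4.1}$$

Since $\{f(x_k)\}$ converges, $\alpha_k\|d_k\|^2\to0$.

Suppose that $\|d_k\|\ge c$ along a subsequence. Along it, $\alpha_k\to0$, so eventually $2\alpha_k$ violates (3.1). The mean value theorem gives a point $x_k'$ between $x_k$ and $x_k+2\alpha_kd_k$ with $\nabla f(x_k')^\top d_k>\gamma g_k^\top d_k$. Therefore
$$(\nabla f(x_k')-g_k)^\top d_k>-(1-\gamma)g_k^\top d_k\ge(1-\gamma)c^2/\lambda_{\max}.$$
The left-hand side tends to zero, a contradiction. Thus $d_k\to0$, and (2.2) gives $r_k\to0$. Finally,
$$\pi(x_k)\le r_k+\|g_k-\nabla f(x_k)\|,\qquad\|x_{k+1}-x_k\|\le\max\{\delta_k,\|d_k\|,\sqrt{r_k}\}.\qquad∎$$

LEMMA 4.4. *Let $\nabla f$ be $L$-Lipschitz on a convex subset of $U$ containing $B(x_k;\delta_k)$ and $x_k+d_k$. Then $\alpha_k\ge c$, $\pi(x_k)\le(1+L)r_k$, and*
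$$f(x_{k+1})\le f(x_k)-cr_k^2+C\delta_k^2,$$
*where $c$ and $C$ depend only on $L$, $\gamma$, $\lambda_{\min}$, and $\lambda_{\max}$.*

*Proof.* The bound on $\pi(x_k)$ follows from (2.3). By (2.3) and $\alpha L\delta_k\|d_k\|/2\le\delta_k^2+\alpha^2L^2\|d_k\|^2/16$,
$$f(x_k+\alpha d_k)\le f(x_k)+\alpha g_k^\top d_k+\delta_k^2+\Big(\frac{L^2}{16}+\frac L2\Big)\alpha^2\|d_k\|^2,\qquad0<\alpha\le1 .$$
In view of (2.1), condition (3.1) holds once $(L^2/16+L/2)\alpha\le(1-\gamma)/\lambda_{\max}$. So $\alpha_k\ge c$. By (2.2), $\|d_k\|^2\ge\min\{1,\lambda_{\min}\}^2(r_k^2/2-\delta_k^2)$. Insert these two bounds in (4.1). ∎

The search step does not spoil the worst-case order known from [8].

PROPOSITION 4.5. *Let $f$ have an $L$-Lipschitz gradient on $\mathbb R^n$ and be bounded below on $\Omega$. For $0<\epsilon\le1$, an iterate with $\pi(x_k)\le\epsilon$ is found within $Cn\epsilon^{-2}$ evaluations. The constant depends only on $L$, $f(x_0)-\inf_\Omega f$, $\delta_0$, $\gamma$, $\lambda_{\min}$, and $\lambda_{\max}$.*

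*Proof.* Lemma 4.4 gives $\sum_kr_k^2\le C$, and $r_k>\epsilon/(1+L)$ while $\pi(x_k)>\epsilon$. So there are $O(\epsilon^{-2})$ such iterations, each spending $O(n)$ evaluations on Steps 1 and 2. Among them, Step 3 is performed only for $n\le k\le(1+L)/\epsilon$, at a cost of $O(nk)$. ∎

### 4.2. Behavior near a regular zero.

In this subsection Hypothesis 4.2 holds, $z_*$ is a regular zero of $F$, $x_*=Pz_*$, and $f_*=f(x_*)$. We let $L>0$ be a Lipschitz constant of $\nabla f$ on a ball around $x_*$. Constants may depend on $f$, $\Omega$, $z_*$, and $n$.

LEMMA 4.6. *The following statements hold.*

1. *For $x\in\Omega$ near $x_*$, we have $\|x-x_*\|+\|x-\nabla f(x)-z_*\|\le C\pi(x)$.*
2. *For $z$ near $z_*$, we have $f(Pz)-f_*\le C\|z-z_*\|^2$.*
3. *If $x_*$ is a local minimizer of (1.1), then $f(x)\ge f_*+c\|x-x_*\|^2$ for $x\in\Omega$ near $x_*$.*
4. *Otherwise, for every small $t>0$, the set $\{z\in B(z_*;t):f(Pz)<f_*\}$ contains a ball of radius $ct$.*

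*Proof.* Near $z_*$ we have $c\|z-z_*\|\le\|F(z)\|\le C\|z-z_*\|$. For $z=x-\nabla f(x)$,
$$\|F(z)\|=\|\nabla f(Pz)-\nabla f(x)+x-Pz\|\le(1+L)\pi(x),$$
and $\|x-x_*\|\le\pi(x)+\|z-z_*\|$. This proves the first statement. The second follows from Lemma 2.1.

For $x\in\Omega$ near $x_*$, let $d=P(x-\nabla f(x)/L)-x$. By (2.1), (2.2), and the first statement,

$$f(x+d)\le f(x)-\tfrac L2\|d\|^2\le f(x)-c\|x-x_*\|^2.\tag{4.2}$$

Also $\|d\|\le C\|x-x_*\|$, because $d$ is a Lipschitz function of $x$ that vanishes at $x_*$. If $x_*$ is a local minimizer, then $f(x+d)\ge f_*$, and the third statement follows.

Otherwise, for small $\rho$, let $x$ minimize $f$ over $\Omega\cap B(x_*;\rho)$. Then $f(x)<f_*$, so $x\ne x_*$. By the first statement $x$ is not stationary, and hence $\|x-x_*\|=\rho$. Put $z'=x-\nabla f(x)+(1-L)d$. By (2.1) and (4.2),
$$Pz'=x+d,\qquad\|z'-z_*\|\le C\rho,\qquad f(Pz')\le f_*-c\rho^2 .$$
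If $\|z-z'\|\le c'\rho$ with $c'\le1$, Lemma 2.1 gives $f(Pz)-f(Pz')\le Cc'\rho^2$. This is less than $c\rho^2$ for a small enough constant $c'$. Taking $\rho$ proportional to $t$ completes the proof. ∎

Let $A_j$ and $b_j$ be associated with $z_*$ as in Definition 2.2. We call a run of Algorithm 2 *accurate* if $J$ is nonsingular and $\|\hat y_m-z_*\|\le s_m/2$. This event does not depend on $u_m$.

LEMMA 4.7. *For each $\kappa\ge1$ there are positive constants $\bar r$, $\bar q$, and $C$ with the following property. If $\|z-z_*\|\le\kappa r$, $r\le\bar r$, $q\le\bar q$, and $m\ge1$, then Algorithm 2 is accurate with probability at least*
$$1-\frac{Cm|I|}{q^2}\sum_{j\in I}b_j^2,\qquad\text{where }I=\{j:\ rq^m\le2^{-j}\le2(\kappa+2)r\}.$$

*Proof.* Set $\bar\kappa=\kappa+2$, $\mu=2\|F'(z_*)^{-1}\|$, and $\tau=1/(\mu(8\sqrt n\,\bar\kappa+4))$. For $s_m\le s\le r$, let $j(s)\in I$ be defined by $\bar\kappa s\le2^{-j(s)}<2\bar\kappa s$. Put
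$$A=A_{j(r)},\qquad e(w)=\|F(w)-A(w-z_*)\|.$$

Let $w$ be uniform on a ball of radius $s$ contained in $B(z_*;\bar\kappa s)$. Its density is at most $(2\bar\kappa)^n$ times the uniform density on $B(z_*;2^{-j(s)})$. Moreover, $\|A-A_{j(s)}\|\le\sum_{j\in I}b_j$. Hence
$$\mathbb E\,e(w)^2\le Cs^2\Big(\sum_{j\in I}b_j\Big)^2\le Cs^2|I|\sum_{j\in I}b_j^2 .$$
Say that $w$ *fails* if $e(w)>\tau qs$. By Markov's inequality, this has probability at most $C|I|q^{-2}\sum_{j\in I}b_j^2$.

This bound applies, with $s=r$, to $y_0$ and to each $y_0+re_i$. For $1\le i<m$, it applies with $s=s_i$ to $y_i$, conditionally on $u_0,\dots,u_{i-1}$, whenever $\|\hat y_i-z_*\|\le s_i/2$. There are $n+m$ points in all. It therefore suffices to show that the run is accurate when no such failure occurs.

At each of these points, (2.3) gives $\|\widetilde F-F\|\le Ls_{m+1}/2\le\tau qs$ if $\bar r$ and $\bar q$ are small. Each column of $J-A$ then has norm at most $4\tau q$, so $\|J-A\|\le4\sqrt n\,\tau q$. Since $A_j\to F'(z_*)$, we can reduce $\bar r$ and $\bar q$ so that $J$ is nonsingular and $\|J^{-1}\|\le\mu$.

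Suppose that $y_{i-1}\in B(z_*;\bar\kappa s_{i-1})$ does not fail. Then
$$\|\hat y_i-z_*\|\le\mu\,\|J(y_{i-1}-z_*)-\widetilde F(y_{i-1})\|\le\mu\tau\big(4\sqrt n\,\bar\kappa+2\big)s_i=s_i/2,$$
and so $y_i\in B(z_*;\bar\kappa s_i)$. Induction on $i$ concludes the proof. ∎

### 4.3. Convergence of the whole sequence.

Let $x^{[N]}$ denote the last iterate produced with at most $N$ function evaluations.

THEOREM 4.8. *Under Hypothesis 4.2, there is a Lebesgue null set $\mathcal N\subset\mathbb R^n$, depending only on $f$ and $\Omega$, with the following property. Let $a\notin\mathcal N$, and apply Algorithm 1 to $f_a$ from any $x_0$ for which $f_a$ satisfies Hypothesis 4.1. Then $\{x_k\}$ converges to a point $x_*$, which may depend on the random draws. With probability one:*

1. *there is $c>0$ such that $f_a(x)\ge f_a(x_*)+c\|x-x_*\|^2$ for all $x\in\Omega$ near $x_*$;*
2. *the error satisfies*
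$$\liminf_{N\to\infty}\frac{\log\big(1/\|x^{[N]}-x_*\|\big)}{N\log N}\ \ge\ \frac1{2(n+1)} .$$

*Proof.* Let $\mathcal N$ be the exceptional set of Lemma 2.3. We rename $f_a$ as $f$, so that all zeros of $F$ are regular.

By Lemma 4.6, stationary points are isolated, so the compact level set contains finitely many. By Theorem 4.3, $\{x_k\}$ is a bounded sequence with vanishing steps and finitely many limit points. Hence it converges.

Fix one of these stationary points $x_*$, let $z_*=x_*-\nabla f(x_*)$, and let $\mathcal E$ be the event that $x_k\to x_*$. It is enough to prove both conclusions almost surely on $\mathcal E$. The estimates below hold on $\mathcal E$ for all large $k$, with constants that are not random.

*Step 1: linear decrease.* Put $\Delta_k=f(x_k)-f(x_*)\ge0$. Lemmas 4.4 and 4.6, together with (2.3), give a constant $\kappa\ge1$ such that

$$\|x_k-x_*\|+\|z_k-z_*\|\le\kappa r_k.\tag{4.3}$$

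By (2.1), $x_k+d_k$ is the projection of $z_k+(1-1/\lambda_k)d_k$, which lies within $Cr_k$ of $z_*$. Since $x_k+d_k$ is a trial point, Lemma 4.6 yields $\Delta_{k+1}\le Cr_k^2$.

Set $V_k=\Delta_k+M\delta_k^2$. For a large enough constant $M$, Lemma 4.4 and $\delta_{k+1}\le\delta_k/2\le r_k$ give
$$V_{k+1}\le V_k-cr_k^2,\qquad V_{k+1}\le Cr_k^2 .$$
Consequently, for some $\theta\in(0,1)$,

$$cr_k^2\le V_k,\qquad V_{k+1}\le\theta^2V_k,\qquad r_{k+i}\le C\theta^ir_k\quad(i\ge0).\tag{4.4}$$

In particular, Algorithm 2 is called at every large iteration.

*Step 2: most calls are accurate.* Let $\mathcal F_k$ be generated by the draws preceding iteration $k$. Let $G_k$ be the event that Algorithm 2 is called at iteration $k$ and is accurate for the fixed point $z_*$. The quantities $z_k$ and $r_k$ are $\mathcal F_k$-measurable. By (4.3) and Lemma 4.7,
$$\mathbb P(G_k\mid\mathcal F_k)\ge1-p_k,\qquad p_k=\frac{Cm_k|I_k|}{q_k^2}\sum_{j\in I_k}b_j^2,$$
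where $I_k=\{j:r_kq_k^{m_k}\le2^{-j}\le2(\kappa+2)r_k\}$.

Consider the indices $k_0\le k\le K$, where $k_0$ is the index from which the estimates hold and $K$ is large. For them,
$$m_k\le C\log K,\qquad|I_k|\le C\log^2K,\qquad q_k^{-2}\le CK/\log^6K.$$
If $I_k$ and $I_{k+i}$ intersect, then $r_kq_k^{m_k}\le2(\kappa+2)r_{k+i}$, and (4.4) forces $i\le C\log^2K$. So each $j$ belongs to at most $C\log^2K$ of these sets, and

$$\sum_{k=k_0}^Kp_k\le\frac{CK}{\log K}\sum_jb_j^2=o(K).\tag{4.5}$$

For any events $E_k\in\mathcal F_{k+1}$, the strong law for bounded martingale differences states that, almost surely,

$$\frac1K\sum_{k<K}\big(\mathbf 1_{E_k}-\mathbb P(E_k\mid\mathcal F_k)\big)\to0.\tag{4.6}$$

Thus, almost surely on $\mathcal E$, the event $G_k$ occurs for all but $o(K)$ of the first $K$ iterations.

*Step 3: the rate.* On $G_k$, the returned point satisfies $\|y-z_*\|\le2r_kq_k^{m_k}$. Then $\|Py-x_k\|\le(\kappa+2)r_k\le\sqrt{r_k}$, so $Py$ is a search point. Lemma 4.6, the update of $\delta_k$, and (4.4) give
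$$V_{k+1}\le Cr_k^2q_k^{2m_k}\le Cq_k^{2m_k}V_k .$$
At the other large iterations, $V_{k+1}\le V_k$. Since $2m_k\log(1/q_k)\sim\log^2k$, we obtain $\log(1/V_K)\ge(1-o(1))K\log^2K$. By (4.3) and (4.4),
$$\log\big(1/\|x_K-x_*\|\big)\ge\big(\tfrac12-o(1)\big)K\log^2K .$$

By Lemma 4.4, the number of backtracking trials per iteration is bounded. Iteration $k$ therefore costs at most $(n+1)m_k+O(1)$ evaluations. If $K$ is the index of $x^{[N]}$, it follows that $N\le(1+o(1))(n+1)K\log K$, and so
$$N\log N\le(1+o(1))(n+1)K\log^2K.$$
This proves the second conclusion.

*Step 4: local minimality.* Suppose that $x_*$ is not a local minimizer, and let $E_k$ be the event that $G_k$ occurs and $f(Py)<f(x_*)$. Condition on all draws up to iteration $k$ except the last one. If $G_k$ holds, then $y$ is uniform on a ball of radius $s=r_kq_k^{m_k}$ containing $B(z_*;s/2)$. The last statement of Lemma 4.6 gives $\mathbb P(E_k\mid\mathcal F_k)\ge c(1-p_k)$.

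By (4.5) and (4.6), almost surely on $\mathcal E$, the event $E_k$ occurs infinitely often. But for large $k$ it implies $\Delta_{k+1}<0$, which is impossible. Hence $\mathbb P(\mathcal E)=0$. If instead $x_*$ is a local minimizer, Lemma 4.6 provides the quadratic growth. ∎

Solving for $N$ in the second conclusion gives the evaluation count announced in Section 1.

## 5. Optimality of the rate.

Here a *method* is any rule that selects points $y_1,y_2,\dots\in\mathbb R^n$. Each point is a measurable function of $a$, a random seed, and the values of $f_a$ at the earlier points. The method may thus know $a$.

We build a random function that hides $n+1$ numbers in every cell of a hierarchy of grids. Its Hessian is kept bounded by the familiar device of stopping a martingale. In this section, constants depend only on $n$.

### 5.1. A random objective function.

Let $Q\subset\Omega$ be a half-open cube, and let $j_0$ be a large integer. For $j\ge j_0$, set
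$$w_j=\frac1{\log^2j},\qquad\eta_j=\frac{w_j}{\sqrt j},\qquad\beta_j=\eta_jw_j^2,\qquad\sigma_j^2=\sum_{i\ge j}\eta_i^2\le Cw_j .$$
Let $s_{j_0}$ be the side of $Q$, and define $s_{j+1}=s_j/\lceil1/(\beta_jw_j)\rceil$ and $\rho_j=\sqrt n\,s_j$. Then

$$s_{j+1}\le\beta_jw_js_j,\qquad\log(1/\rho_j)\sim\tfrac12\,j\log j.\tag{5.1}$$

The *cells* of level $j$ are the half-open cubes of side $s_j$ that partition $Q$. We write $D_j(y)$ for the one containing $y$.

Choose smooth functions $\chi_j:\mathbb R^n\to[0,1]$, supported in $(0,1)^n$ and equal to one on $[w_j,1-w_j]^n$, whose derivatives of order $i\le3$ are bounded by $Cw_j^{-i}$. Give each cell $D$ an independent standard Gaussian vector $\theta_D=(v_D,t_D)\in\mathbb R^n\times\mathbb R$, and let $\xi$ list the entries of all these vectors. If $D$ has level $j$ and lower corner $c_D$, put
$$p_D(y)=\beta_js_j^2\,\chi_j(u)\,(v_D^\top u+t_D),\qquad u=(y-c_D)/s_j .$$
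At points of $D$ whose distance to its boundary is at least $w_js_j$, we have $\nabla p_D=\beta_js_jv_D$.

Let $H_j$ be the sum of the Hessians $\nabla^2p_D$ over the cells of level $j$. On such a cell, $H_j$ is bounded by $C\eta_j\|\theta_D\|$ and has Lipschitz constant at most $C\eta_j\|\theta_D\|/(w_js_j)$. For $y\in Q$, define
$$M_j(y)=\sup_{i\ge j}\ \sup_{y'\in D_i(y)}\|H_j(y')+\dots+H_i(y')\| .$$
This is a seminorm in $\xi$, possibly infinite.

LEMMA 5.1. *For each $y\in Q$, we have $\mathbb E\,M_j(y)^2\le C\sigma_j^2$. For square-summable $\xi$, we have $M_j(y)\le C\sigma_j\|\xi\|_2$.*

*Proof.* Write $\theta_l=\theta_{D_l(y)}$. The second bound follows from $M_j(y)\le C\sum_{l\ge j}\eta_l\|\theta_l\|$ and the Cauchy–Schwarz inequality.

For the first, let $y'\in D_i(y)$. By (5.1), $\|H_l(y')-H_l(y)\|\le C\eta_l^2\|\theta_l\|$ for $l<i$. For $l=i$, this difference is at most $C\eta_i\|\theta_i\|$. Hence
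$$M_j(y)\le\sup_{i\ge j}\|H_j(y)+\dots+H_i(y)\|+C\Big(\sum_{l\ge j}\eta_l^2\|\theta_l\|^2\Big)^{1/2}.$$
The matrices $H_l(y)$ are independent and centered. Apply Doob's $L^2$ maximal inequality in the Frobenius norm. ∎

Write $S_j=H_{j_0}+\dots+H_j$. Call a cell $D$ of level $j$ *active* if $\|S_j\|\le1/2$ on $D$ and all larger cells containing $D$ are active. Let $f^j$ be $\frac12\|y\|^2$ plus the sum of $p_D$ over the active cells of level at most $j$.

LEMMA 5.2. *For every $\xi$, the functions $f^j$ converge to a function $f$. Both $f^j$ and $f$ are $\frac12$-strongly convex, with $\frac32$-Lipschitz gradients. Moreover, $\|\nabla f-\nabla f^j\|\le2\rho_{j+1}$, and $\nabla f$ maps $Q$ onto $Q$.*

*Proof.* At each point, $\nabla^2f^j$ equals $I$, or $I+S_l$ where $l\le j$ is the last level at which the cell of that point is active. Its eigenvalues thus lie in $[\frac12,\frac32]$.

On an active cell $D$ of level $i$, we have $\|\nabla^2p_D\|=\|S_i-S_{i-1}\|\le1$. So $\|\nabla p_D\|\le\rho_i$ and $|p_D|\le\rho_i^2$. This gives uniform convergence of values and gradients, with the stated bound. Finally, $\nabla f$ is a bijection of $\mathbb R^n$ that equals the identity outside $Q$. ∎

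### 5.2. The lower bound.

Fix a cell $D$ of level $j$. Let $f^D$ equal $f$ outside $D$, and equal $f^{j-1}+\sum_{D'\subset D}p_{D'}$ in $D$, where the sum includes inactive cells. This series converges uniformly almost surely. Indeed, by the Borel–Cantelli lemma, $\|\theta_{D'}\|\le1/s_i$ for all cells $D'$ of sufficiently large level $i$.

Run the method on $f^D(y)+a^\top y$. Let $\mathcal B_D$ be the event that one of its first $n+1$ points in $D$ satisfies

$$M_j(y)>\tfrac14\qquad\text{or}\qquad\|\nabla f^{j-1}(y)+a+\beta_js_jv_D\|\le4\rho_{j+1}.\tag{5.2}$$

LEMMA 5.3. *Given $a$, the seed, and the vectors of all cells not contained in $D$, the event $\mathcal B_D$ has probability at most $Cw_j$.*

*Proof.* The given data determine $f^{j-1}$ and the values of $f^D$ outside $D$. Let $\xi$ now list the remaining Gaussian entries. An evaluation at a point of $D$ reveals one linear functional of $\xi$, with square-summable coefficients.

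Consider the selection of the $l$th point $y$ in $D$, where $l\le n+1$. At most $n$ functionals have been observed. Let $\Pi$ be the orthogonal projector onto the span of their coefficient vectors. Orthonormalizing these vectors one observation at a time shows two standard facts. First, $\mathbb E\|\Pi\xi\|_2^2\le n$. Second, given the observations, $\xi$ is distributed as $\Pi\xi+\xi'-\Pi\xi'$, where $\xi'$ is an independent copy of $\xi$.

Apply the triangle inequality for $M_j(y)$ to this decomposition, and then Lemma 5.1 to each of the three terms. The second moment of $M_j(y)$, counted as zero if no $l$th point is selected, is at most $C\sigma_j^2$. So the first condition in (5.2) has probability at most $Cw_j$.

Since $\theta_D$ has $n+1$ entries, some unit vector $(v,t)$ in these coordinates is orthogonal to all the observed coefficient vectors. If an earlier point of $D$ had $\chi_j(u)\ne0$, then $v^\top u+t=0$, and so $\|v\|\ge(n+1)^{-1/2}$. Otherwise we may choose $t=0$.

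Given the observations, the component of $\xi$ along $(v,t)$ is standard normal and independent of the orthogonal components. Hence $v_D$ falls in a prescribed ball of radius $\rho$ with probability at most $C\rho$. The second condition in (5.2) prescribes a ball of radius $4\rho_{j+1}/(\beta_js_j)\le Cw_j$. Summing over $l$ finishes the proof. ∎

THEOREM 5.4. *Let $\Omega$ contain a cube $Q$, and let $0<\vartheta<1$. For every method there is a $\frac12$-strongly convex $f:\mathbb R^n\to\mathbb R$, with $\frac32$-Lipschitz gradient, that has the following property. If $-a$ is uniform on $Q$ and $x_*$ minimizes $f_a$ over $\Omega$, then*
$$\limsup_{N\to\infty}\frac{\log\big(1/\min_{i\le N}\|y_i-x_*\|\big)}{N\log N}\le\frac1{2(n+1)}$$
*with probability at least $1-\vartheta$ over $a$ and the seed.*

*Proof.* Take the random $f$ of Lemma 5.2, independent of $a$ and the seed. Then $x_*=(\nabla f)^{-1}(-a)\in Q$. Given $\xi$, the density of $x_*$ is at most $(3/2)^n$ times the uniform density on $Q$. By Lemma 5.1, the event
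$$\mathcal A=\{M_{j_0}(x_*)\le1/4\}$$
has probability at least $1-C\sigma_{j_0}^2$. Choose $j_0$ so large that this is at least $1-\vartheta$, and that $\rho_{j+1}\le w_js_j$ for all $j\ge j_0$.

Call level $j$ *bad* if $x_*$ is within $2w_js_j$ of the boundary of $D_j(x_*)$, or if $\mathcal B_{D_j(x_*)}$ occurs. The first possibility has probability at most $Cw_j$, by the density bound.

For the second, Lemma 5.2 shows that $x_*$ is within $4\rho_j$ of the minimizer of $f^{j-1}(y)+a^\top y$. Thus $D_j(x_*)$ belongs to a list of at most $C$ cells, determined by $a$ and the levels below $j$. By Lemma 5.3, this possibility also has probability at most $Cw_j$.

Since $\sum_jw_j/j<\infty$, the sum of $1/j$ over the bad levels is finite almost surely. By Kronecker's lemma, almost surely only $o(K)$ of the levels below $K$ are bad.

Now suppose that $\mathcal A$ occurs and $j$ is not bad, and put $D=D_j(x_*)$. Then $D$ and all larger cells containing it are active, and $\|S_{j-1}\|\le1/4$ on $D$. If $y\in D$ and $M_j(y)\le1/4$, all cells containing $y$ are therefore active, and $f(y)=f^D(y)$. As $\mathcal B_D$ does not occur, the runs on $f$ and on $f^D$ coincide through their first $n+1$ points in $D$.

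Any $y\in B(x_*;\rho_{j+1})$ lies in $D$, at distance at least $w_js_j$ from its boundary. By Lemma 5.2,
$$\|\nabla f^{j-1}(y)+a+\beta_js_jv_D\|=\|\nabla f^j(y)-\nabla f(x_*)\|\le\tfrac32\rho_{j+1}+2\rho_{j+1}.$$
So $y$ satisfies the second condition in (5.2), and it cannot be one of those first $n+1$ points. Hence, before entering $B(x_*;\rho_{j+1})$, the method evaluates at least $n+1$ points in the shell
$$\rho_{j+1}<\|y-x_*\|\le\rho_j .$$

These shells are disjoint. Almost surely on $\mathcal A$, reaching $B(x_*;\rho_K)$ thus takes at least $(1-o(1))(n+1)K$ evaluations. For any $\zeta>0$ and all large $N$, the first $N$ points stay outside $B(x_*;\rho_K)$, where $K=\lceil(1+\zeta)N/(n+1)\rceil$. By (5.1), the limit superior is at most $(1+\zeta)/(2(n+1))$. Let $\zeta\to0$. Fubini's theorem then provides a fixed $\xi$, and so a fixed $f$, with the required property. ∎

The function in Theorem 5.4 satisfies Hypothesis 4.2, and every $f_a$ satisfies Hypothesis 4.1. A guarantee for almost every $a$ therefore cannot have a better constant than that of Theorem 4.8, for any method whose iterates are evaluated points.

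## 6. Concluding remarks.

For a modified version of the hybrid method of [7], smoothness and a compact level set make every limit point stationary. With a locally Lipschitz gradient, almost every linear perturbation that has a compact level set gives more: the iterates converge almost surely to a strict local minimizer, at a superlinear rate. On feasible sets with nonempty interior, that rate is optimal in the sense of Theorem 5.4, including its constant.

Theorem 4.8 makes no claim about a particular perturbation, such as $a=0$, unless the zeros of its normal map are regular. When $\Omega$ is bounded, one can draw $a$ uniformly from $B(0;\rho)$ to make the theorem apply almost surely. The limit then satisfies $\pi(x_*)\le\rho$ for the original objective.

The rate is asymptotic, and we give no bound on when it sets in. The sequences $m_k$ and $q_k$ were chosen to attain the optimal constant, not for practical performance, and no numerical experiments are reported. Noisy values and inexact projections are not covered.
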